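# Query complexity of trace-bounded Lasserre relaxations: tight trade-offs between dimension and precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many queries to the coefficients of a polynomial in $n$ variables are needed to solve its Lasserre relaxation of fixed order $k\ge2$ to precision $\varepsilon$. Following Stilck França and Mai, we assume that the relaxation is exact, that it has a certificate of trace at most one, and that a minimizer lies in the $\ell_1$-ball of radius $1/2$. Put
$$K=n^k+\min\{n,1/\varepsilon\}^{2k}$$
for unconstrained problems, and $K=n^{2k}$ for problems with known, normalized inequality constraints. For all $\varepsilon$ below a constant, the classical query complexity is $\Theta(K)$, and the quantum query complexity of finding an approximate certificate is
$$\widetilde\Theta\Big(\min\big\{n^{2k},\ \sqrt{K/\varepsilon}+n^{k/2}/\varepsilon\big\}\Big).$$
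If only the optimal value is required and $\varepsilon\ge1/n$, the quantum query complexity is $\sqrt K\,\varepsilon^{-1/2+o(1)}$, up to powers of $\log n$.

Consequently, the factor $n^k$ in the bound $O(n^k\varepsilon^{-4}+n^{k/2}\varepsilon^{-5})$ of Stilck França and Mai can be lowered to $n^{k/2}$ in the unconstrained case only at the price of a precision exponent of at least $(k+1)/2$. The quantum advantage in queries is never more than quadratic. Our lower bounds also apply to running time; our upper bounds count queries only.

**Keywords:** polynomial optimization, sum of squares, Lasserre's hierarchy, Hamiltonian updates, quantum query complexity, adversary bound

## 1 Introduction

Lasserre's hierarchy [17] replaces a polynomial optimization problem (POP) by a sequence of semidefinite programs (SDPs). At order $k$, the program has a matrix variable of size about $n^k$ and about $n^{2k}$ affine constraints. This growth makes the hierarchy a natural target for quantum SDP solvers [3, 10], whose cost scales with the square roots of these quantities.

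Stilck França and Mai [24] identified hypotheses under which such solvers apply. For unconstrained problems they obtained the runtime
$$O(n^k\varepsilon^{-4}+n^{k/2}\varepsilon^{-5}),\tag{1}$$
and they proved a similar bound with inequality constraints. The precision exponents in (1) come from a general-purpose solver. They matter, because the rescaling that makes the solver applicable can force $\varepsilon$ to shrink with $n$.

In this work we find the optimal joint dependence on $n$ and $\varepsilon$, measured in queries to the coefficients. For unconstrained problems, the answer does not have the usual form of a dimensional factor times a fixed power of $1/\varepsilon$. Although the matrices of the SDP have size about $n^k$, the decisive quantity is $n^k+\varepsilon^{-2k}$. The reason is that a Gram matrix of trace one can give weight $\varepsilon$ to $1/\varepsilon$ different variables, and any product of $2k$ of them may then hide a coefficient that changes the optimum. We show that this is the only obstruction for classical algorithms. Quantum algorithms pay a further factor $\varepsilon^{-1/2}$ beyond the square root, even to estimate a single number. To prove this, we encode the evaluation of a large Boolean formula in a polynomial whose relaxation is exact on every input.

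Section 2 describes the setting and states the results. Section 3 collects the tools. Section 4 gives the algorithms and Section 5 the lower bounds. Section 6 lists what remains open.

## 2 Background and summary of results

### 2.1 Polynomial optimization

Fix $k\ge2$. Let $\mathbb N^n_d$ be the set of multi-indices of degree at most $d$, and let $v_d=(x^\alpha)_{\alpha\in\mathbb N^n_d}$. Norms of polynomials are norms of their coefficient vectors. We consider
$$f^\star=\min_{x\in S(g)}f(x),\qquad S(g)=\{x\in\mathbb R^n: g_1(x)\ge0,\dots,g_m(x)\ge0\},$$
where $\deg f\le2k$, $d_i=\lceil\deg g_i/2\rceil\le k$ and $\|g_i\|_1\le1$. The unconstrained case is $m=0$. With $g_0=1$ and $G=\operatorname{diag}(G_0,\dots,G_m)$, write
$$\mathcal P(G)=\sum_{i=0}^m g_i\,v_{k-d_i}^\top G_iv_{k-d_i}.$$
The order-$k$ relaxation has value $\lambda_k=\sup\{\lambda: f-\lambda=\mathcal P(G),\ G\succeq0\}$. Let $\mathbb B=\{x:\|x\|_1\le1/2\}$.

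**Definition 1.** An instance $(f,g)$ is *admissible* if $f^\star$ is attained at a point $x^\star\in S(g)\cap\mathbb B$, and $f-f^\star=\mathcal P(G)$ for some $G\succeq0$ with $\operatorname{tr}G\le1$.

For admissible instances, $\lambda_k=f^\star$. Every instance covered by [24, Theorems 1 and 2] with radius $1/2$ is admissible. There the trace bound is deduced from a stronger assumption: there are a number $\underline\lambda\le\lambda_k$ and a measure $\mu$ on $S(g)$ with
$$\int(f-\underline\lambda)\,d\mu\le\lambda_{\min}(D_k(g\mu)),\qquad D_k(g\mu)=\operatorname{diag}\Big(\int g_i\,v_{k-d_i}v_{k-d_i}^\top\,d\mu\Big)_{i=0}^m\succ0.\tag{2}$$
Our algorithms need only admissibility. Our lower bounds hold even when (2) is promised and $\mu$, $\underline\lambda$ and a feasible point are given.

### 2.2 Input model

The constraints $g$ are known to the algorithm. A query at $\gamma\in\mathbb N^n_{2k}$ returns the coefficient $f_\gamma$, and quantum queries may be made in superposition. Algorithms must succeed with probability at least $2/3$ on every admissible instance. We consider two tasks.

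- **Value.** Output $\lambda$ with $|\lambda-f^\star|\le\varepsilon$.
- **Certificate.** Output such a $\lambda$, together with a classical description of a matrix $G\succeq0$ with $\operatorname{tr}G\le1$ and $\|f-\lambda-\mathcal P(G)\|_\infty\le\varepsilon$.

Algorithms 3 and 4 of [24] return a value and a Gram matrix that matches the nonconstant coefficients of $f$ to within $\varepsilon$. Our lower bound for certificates uses only this matching property.

Throughout, $n$ is larger than a constant and $\varepsilon$ is smaller than a constant. All constants may depend on $k$, and a tilde hides powers of $\log n$. In the constrained case, complexity is taken in the worst case over $g$.

### 2.3 Our contribution

Define
$$K=\begin{cases}n^k+\min\{n,1/\varepsilon\}^{2k}&\text{in the unconstrained case},\\ n^{2k}&\text{in the inequality-constrained case}.\end{cases}$$

**Theorem 1 (Classical complexity).** *For both tasks, the deterministic and randomized query complexities are $\Theta(K)$.*

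**Theorem 2 (Quantum complexity of certificates).** *The quantum query complexity of the certificate task is*
$$\widetilde\Theta\Big(\min\big\{n^{2k},\ \sqrt{K/\varepsilon}+n^{k/2}/\varepsilon\big\}\Big).$$

**Theorem 3 (Quantum complexity of values).** *The value task requires $\Omega(\sqrt K)$ quantum queries. If $\varepsilon\ge1/n$, it can be solved with $\widetilde O(\sqrt{K/\varepsilon})$ quantum queries, and it requires $\Omega_\eta(\sqrt K\,\varepsilon^{-1/2+\eta})$ for every fixed $\eta>0$.*

In the constrained case, the last bound of Theorem 3 uses up to $n^{2k}$ constraints. All other lower bounds use fewer than $n$.

**Case 1: Unconstrained polynomial optimization.** Table 1 displays the resulting regimes.

*Table 1: Exponent of $n$ in the query complexity of unconstrained problems at precision $\varepsilon=n^{-\vartheta}$.*

| Range of $\vartheta$ | Classical, both tasks | Quantum, value | Quantum, certificate |
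|---|---|---|---|
| $(0,\frac12]$ | $k$ | $(k+\vartheta)/2$ | $k/2+\vartheta$ |
| $[\frac12,\frac k{2k-1}]$ | $2k\vartheta$ | $(k+\frac12)\vartheta$ | $k/2+\vartheta$ |
| $[\frac k{2k-1},1]$ | $2k\vartheta$ | $(k+\frac12)\vartheta$ | $(k+\frac12)\vartheta$ |
| $[1,k]$ | $2k$ | at least $k+\frac12$ | $k+\vartheta/2$ |
| $[k,\frac{3k}2]$ | $2k$ | at least $k+\frac12$ | $k/2+\vartheta$ |
| $[\frac{3k}2,\infty)$ | $2k$ | at least $k+\frac12$ | $2k$ |

The following corollary describes how far the shape of (1) can be improved.

**Corollary 1.** *The unconstrained value task can be solved with $\widetilde O(n^a\varepsilon^{-b})$ quantum queries for all $\varepsilon\ge1/n$ if and only if $a\ge k/2$ and $a+b\ge k+1/2$.*

*Proof.* For necessity, apply Theorem 3 at constant $\varepsilon$ and at $\varepsilon=1/n$. For sufficiency, the exponent $\max\{k/2,k\vartheta\}+\vartheta/2$ is convex in $\vartheta$. It therefore lies below $a+b\vartheta$ on $[0,1]$ if it does so at both endpoints. ∎

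Thus an algorithm that keeps the precision exponent $5$ of (1) must have $a\ge k-9/2$. One that reaches $a=k/2$ must have $b\ge(k+1)/2$.

**Case 2: Inequality-constrained polynomial optimization.** Here the factor $n^k$ in [24] is optimal, already for the value at constant precision. For certificates and $\varepsilon\ge n^{-3k/2}$, the optimal query bound is
$$\widetilde\Theta(n^k\varepsilon^{-1/2}+n^{k/2}\varepsilon^{-1}).$$
It has the two terms of (1), with the exponents $4$ and $5$ replaced by $1/2$ and $1$.

### 2.4 Comparison with other methods

The bound (1) specializes the solver of van Apeldoorn and Gilyén [3]. Brandão, Dalzell, Gilyén and Vasconcelos [8] recently gave a classical solver for sparse SDPs whose cost is additive in the matrix size and the number of constraints. On unconstrained relaxations it takes time $\widetilde O(n^{2k}\operatorname{poly}(1/\varepsilon))$, so it already reduces the dimensional advantage of (1) to a quadratic one. Theorem 1 shows that fewer than $n^{2k}$ queries suffice, by more than a constant factor, exactly when $\varepsilon n\to\infty$.

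Lower bounds for general SDPs [4, 10] do not apply directly. In an unconstrained relaxation the constraint matrices are fixed, and only the right-hand side depends on the input. Sublinear algorithms for positive semidefinite matrices [19] do not apply directly either, because a coefficient of $f$ reveals only a sum of Gram matrix entries.

Several of our ingredients adapt known ideas.

- Lemma 2 is a quantitative form of the Newton polytope argument for sums of squares [23].
- Lemma 4 combines Hamiltonian updates [9] with mistake bounds from online matrix learning [2, 12]. Locating a predictor's mistakes by quantum search is the method of Kothari [15] and of Lin and Lin [18].
- The weights in Lemma 5 are found by the greedy covering rule of Koufogiannakis and Young [16].
- Section 5.4 uses the $j$-sum function as a hard function with small 1-certificates, as in [1], and composes it with itself to keep the circuit small, as in [11].

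## 3 Preliminaries

### 3.1 Notation and definitions

Let $N=|\mathbb N^n_k|=\Theta(n^k)$. For $x\in\mathbb B$ we have $\sum_{\gamma\ne0}|x^\gamma|\le1$. Hence
$$|p(x)|\le2\|p\|_\infty\qquad(x\in\mathbb B)\tag{3}$$
for every polynomial $p$.

We call $\alpha\in\mathbb N^n_k$ a *half* of $\gamma\in\mathbb N^n_{2k}$ if $\gamma-\alpha\in\mathbb N^n_k$. Each $\gamma$ has at most $4^k$ halves. The coefficient-matching matrix $B^{(\gamma)}$ has entry $1$ at the positions $(\alpha,\beta)$ with $\alpha+\beta=\gamma$, and $0$ elsewhere. Its square is the diagonal projector onto the halves of $\gamma$. Put $A_\gamma=\operatorname{diag}(B^{(\gamma)},-B^{(\gamma)},0)$, a matrix of size $2N+1$.

**Lemma 1.** *If $(f,g)$ is admissible, there is $X^\star\succeq0$ with $\operatorname{tr}X^\star=1$ and $f_\gamma=\operatorname{tr}(A_\gamma X^\star)$ for all $\gamma\ne0$.*

*Proof.* Split each monomial $x^\zeta$ of $g_i$ into two factors of degree at most $d_i$. This gives
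$$x^\zeta v_{k-d_i}^\top G_iv_{k-d_i}=v_k^\top E^\top G_iE'v_k,$$
where $E$ and $E'$ have orthonormal rows. The matrix $E^\top G_iE'$ has nuclear norm $\operatorname{tr}G_i$. Sum with the weights $g_{i,\zeta}$ and symmetrize. We obtain $f-f^\star=v_k^\top Zv_k$ with $Z$ symmetric and $\|Z\|_*\le1$. Take $X^\star=\operatorname{diag}(Z_+,Z_-,1-\|Z\|_*)$, where $Z_\pm$ are the positive and negative parts of $Z$. ∎

In the unconstrained case, factoring the Gram matrix gives
$$f-f^\star=\|q(x)\|^2,\qquad q(x)=\sum_{\alpha\in\mathbb N^n_k}q_\alpha x^\alpha,\qquad\sum_\alpha\|q_\alpha\|^2\le1,\tag{4}$$
where the $q_\alpha$ are Euclidean vectors.

### 3.2 Results from quantum query complexity

We use the following published results.

**(Q1)** One can find a marked item in a list of length $L$, or report that there is none, with $\widetilde O(\sqrt L)$ quantum queries and error $1/\operatorname{poly}(n)$ [7]. Our algorithms make polynomially many searches, so we analyze them as if all searches succeed.

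**(Q2)** Deciding whether a list of length $M$ has no marked item or exactly one requires $\Omega(M)$ randomized and $\Omega(\sqrt M)$ quantum queries [6].

**(Q3)** For $1\le s\le M/2$, deciding whether it has $s-1$ or $s$ marked items requires $\Omega(\sqrt{Ms})$ quantum queries [20].

**(Q4)** The quantum query complexity of a partial Boolean function $\Phi$ is $\Theta(\operatorname{Adv}(\Phi))$, where $\operatorname{Adv}$ is the general adversary bound [13, 22]. By [21], $\operatorname{Adv}(\Phi)$ is the minimum of $\max_z\sum_j\|v_{z,j}\|^2$ over all vectors satisfying
$$\sum_{j:z_j\ne z'_j}\langle v_{z,j},v_{z',j}\rangle=1\qquad\text{whenever }\Phi(z)\ne\Phi(z').$$
The $D$-fold composition of a total Boolean function $\phi$ has adversary bound at least $\operatorname{Adv}(\phi)^D$ [13].

**(Q5)** For fixed $j$, deciding whether a list of $M$ elements of an abelian group contains $j$ entries with sum zero requires $\Omega(M^{j/(j+1)})$ quantum queries, provided the group has order at least $M^j$ [5].

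### 3.3 Even coefficients of a sum of squares

The next two lemmas show that the $N$ coefficients $F_{2\beta}$ of a sum of squares control all of its Gram matrices.

**Lemma 2.** *There is a constant $C_0\ge1$ with the following property. Let $F=\|q\|^2$ with $\deg q\le k$. Suppose that $F_{2\beta}\le a\,r^{2\beta}$ for all $\beta\in\mathbb N^n_k$, where $a>0$ and $r\in(0,\infty)^n$. Then $\|q_\alpha\|^2\le C_0a\,r^{2\alpha}$ for all $\alpha$.*

*Proof.* Rescaling the variables, we may assume $r=(1,\dots,1)$. Set the variables outside the support of $\alpha$ to zero, and average $F$ over the cube $[-1,1]^{\operatorname{supp}\alpha}$. Only even monomials contribute, and there are at most $\binom{2k}k\le4^k$ of them. So the average of $\|q\|^2$ is at most $4^ka$. On polynomials of degree at most $k$ in at most $k$ variables, the $L^2$-norm on the cube is equivalent to the Euclidean norm of the coefficients. Apply this to each coordinate of $q$. ∎

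**Lemma 3.** *Let $\kappa=(2C_0)^{-k}$. If $F$ is a sum of squares of degree at most $2k$ with a zero in $\mathbb B$, and $F(0)>0$, then $F_{2\beta}>\kappa F(0)$ for some $\beta\ne0$.*

*Proof.* Otherwise Lemma 2 applies with $a=F(0)=\|q_0\|^2$ and $r_i=\kappa^{1/(2k)}$. It gives $\|q_\alpha\|^2\le\|q_0\|^2/2$ for all $\alpha\ne0$. But if $q(x)=0$ with $x\in\mathbb B$, then
$$\|q_0\|\le\sum_{\alpha\ne0}\|q_\alpha\|\,|x^\alpha|\le\max_{\alpha\ne0}\|q_\alpha\|,$$
a contradiction. ∎

### 3.4 Hamiltonian updates with adaptive steps

We use Hamiltonian updates to predict coefficients, and we spend queries only on finding wrong predictions. While many coefficients remain unexamined, most of them have small variance under the current Gibbs state. This permits long steps.

**Lemma 4.** *Let $(f,g)$ be admissible and $0<\delta\le1$. Suppose that at most $T=O(1/\delta)$ disjoint batches of nonzero indices are presented in turn, each possibly depending on earlier answers. Assume that their total size is at most $M$, and that each $\alpha$ is a half of at most $J$ indices in any one batch.*

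*Then a quantum algorithm answers every batch with estimates satisfying $|\tilde f_\gamma-f_\gamma|\le\delta$. It succeeds with probability at least $0.9$ and uses $\widetilde O(Y)$ queries in total, where*
$$Y=\sqrt{M/\delta}+\sqrt{TJ}/\delta.$$

*Proof.* Maintain a matrix $X\succ0$ of trace one, initially $I/(2N+1)$. When $U$ indices of the current batch are unanswered, set
$$\omega=\delta+2J/U,\qquad p=\delta^2/\omega,\qquad L=\min\{\lceil U/2\rceil,\lceil(Yp)^2\rceil\}.$$
The matrices $A_\gamma^2$ of a batch sum to at most $JI$. Hence at least $\lceil U/2\rceil$ unanswered indices satisfy $\operatorname{tr}(A_\gamma^2X)\le\omega$. Choose $L$ of them, and search among these for one with
$$|f_\gamma-\operatorname{tr}(A_\gamma X)|>\delta.$$

If there is none, answer all $L$ indices with $\operatorname{tr}(A_\gamma X)$. If one is found, answer it with $f_\gamma$ and replace $X$ by the trace-one multiple of $\exp(\log X+hA_\gamma)$. Here $|h|=\delta/(2\omega)\le1/2$, and $h$ has the sign of $f_\gamma-\operatorname{tr}(A_\gamma X)$. All answers have the required accuracy.

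Let $X^\star$ be as in Lemma 1. We use the Golden–Thompson inequality and the bound $e^t\le1+t+t^2$ for $|t|\le1$. An update decreases the relative entropy $\operatorname{tr}X^\star(\log X^\star-\log X)$ by at least
$$hf_\gamma-\log\operatorname{tr}(Xe^{hA_\gamma})\ge h\big(f_\gamma-\operatorname{tr}(A_\gamma X)\big)-h^2\omega\ge p/4.$$
The relative entropy is nonnegative and starts at no more than $\log(2N+1)$. So the values of $p$ at successful searches sum to $O(\log n)$.

Up to a logarithmic factor, a search costs $\sqrt L$. There are three kinds.

1. Successful searches with $Yp\ge1$ cost at most $2Yp$ each, hence $O(Y\log n)$ together.
2. Unsuccessful searches with $L=\lceil U/2\rceil$ halve $U$. Within a batch their costs are bounded by a geometric series, so their total cost is $O(\sqrt{TM})=O(Y)$.
3. Every other search has $L=\lceil(Yp)^2\rceil$ and answers $L$ indices. This includes successful searches with $Yp<1$, for which $L=1$. Its cost is at most $L/(Yp)$, so we charge $1/(Yp)$ to each index answered.

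The index answered $j$-th from the end of its batch has $j\le U$. Its charge is therefore at most $(\delta+2J/j)/(Y\delta^2)$. These charges sum to
$$O\Big(\frac{M/\delta+TJ\delta^{-2}\log n}{Y}\Big)=O(Y\log n).\qquad∎$$

## 4 Algorithms for sum-of-squares relaxations

### 4.1 Computing a certificate

Put $\delta=\varepsilon/4$. It suffices to learn a polynomial $\tilde f$ with $\|f-\tilde f\|_\infty\le\delta$. Indeed, without further queries we can then solve
$$\max\{\lambda:\ \|\tilde f-\lambda-\mathcal P(G)\|_\infty\le\delta,\ G\succeq0,\ \operatorname{tr}G\le1\}.\tag{5}$$
The value $f^\star$ is feasible. Every feasible pair satisfies $\|f-\lambda-\mathcal P(G)\|_\infty\le2\delta$, and evaluating at $x^\star$ gives $\lambda\le f^\star+4\delta$ by (3). Thus an optimal pair solves the certificate task.

Without constraints, most coefficients can be discarded unread.

**Lemma 5.** *Let $f$ be admissible and unconstrained. One can find a set $\Gamma$ of size $O(K)$ that contains every $\gamma\ne0$ with $|f_\gamma|>\delta$. This takes at most $N$ deterministic queries, or $\widetilde O(\sqrt N/\delta)$ quantum queries with success probability at least $0.9$.*

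*Proof.* With $q$ as in (4), put $w_i^\star=\sum_{\alpha:\alpha_i>0}\|q_\alpha\|^2$. Then $w_i^\star\le1$ and $\sum_iw_i^\star\le k$. Since $\|q_\alpha\|^2\le w_i^\star$ whenever $\alpha_i>0$, we have $\|q_\alpha\|^2\le(w^\star)^{\alpha/k}$. Therefore
$$f_{2\beta}\le4^k(w^\star)^{\beta/k}\qquad(\beta\ne0).\tag{6}$$

*Finding weights.* Start with $w_i=\delta^2$ for all $i$. Call $\beta\ne0$ *violated* if $f_{2\beta}>4^kw^{\beta/k}$. While some $\beta$ is violated, add $\delta^2$ to $w_i$ for each $i\in\operatorname{supp}\beta$.

By (6), each update raises some $w_i$ that was below $w_i^\star$. This happens at most $w_i^\star/\delta^2$ times for a given $i$, so there are at most $k/\delta^2$ updates. An index that is not violated never becomes violated.

The classical algorithm reads all the $f_{2\beta}$. So does the quantum algorithm if $N\delta^2<1$, since then $N\le\sqrt N/\delta$. Otherwise it splits the indices into lists of length at most $\lceil N\delta^2\rceil$ and searches each list until no violation remains. This takes $O(\delta^{-2})$ searches, each of cost $\widetilde O(\sqrt N\delta)$.

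*Discarding coefficients.* For the final weights, apply Lemma 2 to $f-f^\star$ with $a=4^k$ and $r_i=w_i^{1/(2k)}$. It gives
$$|f_\gamma|\le C_1w^{\gamma/(2k)}\qquad(\gamma\ne0),$$
where $C_1=16^kC_0$. Let $\Gamma=\{\gamma\ne0:w^\gamma\ge(\delta/C_1)^{2k}\}$.

The set $H$ of variables whose weight was raised has total weight at most $2k^2$. If $\gamma$ has degree $j$ in the variables outside $H$, then $w^\gamma=O(\delta^{2j})$. Since $\delta$ is small, only $j\le k$ occurs in $\Gamma$. The sum of $w^\gamma$ over all $\gamma$ with a given $j$ is $O((n\delta^2)^j)$. Hence
$$|\Gamma|=O\Big(\delta^{-2k}\sum_{j\le k}(n\delta^2)^j\Big)=O(n^k+\delta^{-2k}).$$
Also $|\Gamma|=O(n^{2k})$ trivially. ∎

**Proof of the upper bounds in Theorems 1 and 2.** Take $\Gamma$ from Lemma 5 in the unconstrained case, and $\Gamma=\mathbb N^n_{2k}\setminus\{0\}$ otherwise. Read $f_0$, and set all other coefficients of $\tilde f$ outside $\Gamma$ to zero.

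The classical algorithm reads all of $\Gamma$. The quantum algorithm applies Lemma 4 with $T=1$, $M=O(K)$ and $J=N$, or reads all coefficients if that is cheaper. Both finish by solving (5). ∎

### 4.2 Computing the optimal value

Assume $\varepsilon\ge1/n$. In the constrained case $n^{k/2}/\varepsilon\le\sqrt{K/\varepsilon}$, so Theorem 2 already gives the upper bound in Theorem 3. In the unconstrained case we avoid the term $n^{k/2}/\varepsilon$ by looking for $O(1/\varepsilon)$ variables on which $f$ nearly attains its minimum.

For $H\subseteq[n]$, write $x=(z,y)$, where $z$ consists of the variables in $H$, and expand
$$f=\sum_\sigma f^\sigma(z)\,y^\sigma.$$
Let $\Gamma(H)$ be the set of indices whose entries outside $H$ are all even. The coefficients indexed by $\Gamma(H)$ determine $f^0$ and all the polynomials $f^{2\beta}$. Let $\mathbb B_H$ be the $\ell_1$-ball of radius $1/2$ in the variables $z$. Put $\tau=2/\kappa$, and let $\delta$ be a sufficiently small constant multiple of $\varepsilon$.

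**Algorithm 1.** Read $f_0$ and set $H=\emptyset$. Repeat the following $T=\lfloor k/\delta\rfloor+1$ times.

1. Use Lemma 4 to estimate, to within $\delta$, the coefficients in $\Gamma(H)$ not yet estimated.
2. Set $\lambda=\min_{\mathbb B_H}\tilde f^0$.
3. If $H\ne[n]$, choose a nonzero $\beta\in\mathbb N^n_k$ supported outside $H$ that minimizes
$$\operatorname{score}(\beta)=\min_{\mathbb B_H}\big(\tilde f^0-\tau\tilde f^{2\beta}\big),$$
and add its support to $H$.

Output the last value of $\lambda$.

**Proof of the upper bound in Theorem 3.**

*Accuracy.* In each round, $\lambda$ is within $2\delta$ of $\min_{\mathbb B_H}f^0$. This minimum is at least $f^\star$ and does not increase as $H$ grows. Write $x^\star=(z^\star,y^\star)$. It suffices to find one round in which
$$\Delta:=f^0(z^\star)-f^\star=O(\delta).$$
If $H=[n]$ in some round, then $\Delta=0$. Assume this does not happen.

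Call a variable *heavy* if it occurs in some $x^\alpha$ with $\|q_\alpha\|^2>\delta$. By (4), at most $k/\delta$ variables are heavy. So in some round, the chosen $\beta$ involves no heavy variable. Fix this round and expand $q=\sum_\sigma q^\sigma(z)y^\sigma$.

For $z\in\mathbb B_H$ and $0\ne\sigma\le2\beta$ (componentwise), we have $\|q^\sigma(z)\|\le2\sqrt\delta$. Therefore, on $\mathbb B_H$,
$$f^0-\tau f^{2\beta}-f^\star=\|q^0-\tau q^{2\beta}\|^2-\tau^2\|q^{2\beta}\|^2-\tau\sum_{\substack{\sigma+\sigma'=2\beta\\ \sigma,\sigma'\ne0}}\langle q^\sigma,q^{\sigma'}\rangle\ \ge\ -O(\delta).$$
Thus $\operatorname{score}(\beta)\ge f^\star-O(\delta)$. By minimality, the same holds for every candidate $\beta'$. Evaluating at $z^\star$ gives a constant $C_2$ such that
$$\tau f^{2\beta'}(z^\star)\le\Delta+C_2\delta\qquad\text{for all }\beta'\ne0.$$

Now $F(y)=f(z^\star,y)-f^\star$ is a sum of squares that vanishes at $y^\star$. It has $F(0)=\Delta$ and $F_{2\beta'}=f^{2\beta'}(z^\star)$. If $\Delta>0$, Lemma 3 gives $2\Delta=\tau\kappa\Delta<\Delta+C_2\delta$. Hence $\Delta\le C_2\delta$.

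*Complexity.* We always have $|H|=O(1/\delta)$. The number of indices of degree at most $d\le2k$ that are even outside a set of this size is
$$O\Big(\sum_{j\le d/2}n^j\delta^{-(d-2j)}\Big)=O\big((n+\delta^{-2})^{d/2}\big).$$
Taking $d=2k$ gives $M=O(K)$. If $\alpha$ is a half of $\gamma\in\Gamma(H)$, then $\gamma-\alpha$ has degree at most $k$ and is even outside $H\cup\operatorname{supp}\alpha$. Taking $d=k$ therefore gives $J=O(\sqrt K)$.

By Lemma 4, the number of queries is $\widetilde O(\sqrt{K/\varepsilon}+K^{1/4}\varepsilon^{-3/2})$. The first term dominates because $K\ge\varepsilon^{-2k}\ge\varepsilon^{-4}$. ∎

## 5 Lower bounds

### 5.1 Rescaling hard instances

All our constraint lists, including the empty one, have the following form. There is a set $V$ of variables such that every constraint is
$$g_i=\tfrac12(u^{2k}-x^\gamma),\qquad u\in V,\quad|\gamma|=2k,\quad x^\gamma\text{ contains no variable of }V.\tag{7}$$
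Write $F\ge_{\rm sos}F'$ if $F-F'=\mathcal P(G)$ for some $G\succeq0$.

Nonnegative univariate polynomials are sums of squares. By Hurwitz's theorem [14], so is
$$\operatorname{Hur}_\gamma=\sum_{i\in\operatorname{supp}\gamma}x_i^{2k}-2k\,x^\gamma$$
for every squarefree monomial $x^\gamma$ of degree $2k$.

The next lemma verifies the rescaling assumption (2) with a constant that does not depend on $n$.

**Lemma 6.** *There is $c>0$ with the following property. Let $g$ have the form (7). Suppose that $F\ge_{\rm sos}F(x^\circ)\ge0$ for some $x^\circ\in S(g)$ with $\|x^\circ\|_1\le W$, where $W\ge1$. Suppose also that $\sum_\beta|F_{2\beta}|\le E$. Then, for $0<\theta\le c/(EW^{2k})$, the polynomial*
$$f(x)=\theta F(2Wx)$$
*is admissible, with $f^\star=\theta F(x^\circ)$. It satisfies (2) with $\underline\lambda=0$ and a measure $\mu$ that depends only on $V$.*

*Proof.* Let $\xi_1,\dots,\xi_n$ be independent and symmetric, with $|\xi_i|$ uniform on $[2,3]$ for variables in $V$ and uniform on $[0,1]$ otherwise. Let $t$ be independent and uniform on $[1,2]$, and let $\mu$ be the law of $t\xi$. Every $g_i$ is at least $1$ on the support of $\mu$. So the blocks of $D_k(g\mu)$ with $i\ge1$, which are scalars, are at least $1$.

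Let $p$ have degree at most $k$ and homogeneous parts $p^{(j)}$. Since $1,t,\dots,t^k$ are linearly independent on $[1,2]$,
$$\int p^2\,d\mu=\mathbb E\Big(\sum_jt^jp^{(j)}(\xi)\Big)^2=\Omega\Big(\sum_j\mathbb E\,p^{(j)}(\xi)^2\Big).$$
Expand $p^{(j)}$ in the orthogonal basis formed by products of the monic orthogonal polynomials of the $\xi_i$. The basis element with leading monomial $x^\alpha$, $|\alpha|=j$, has coefficient $p_\alpha$ and squared norm $\Omega(1)$. Hence $\int p^2d\mu=\Omega(\|p\|_2^2)$. This proves $\lambda_{\min}(D_k(g\mu))\ge c_1$ for a constant $c_1>0$.

By symmetry, only even monomials contribute to $\int f\,d\mu$. So $\int f\,d\mu\le\theta E(12W)^{2k}\le c_1$ for small $c$, which proves (2).

The constraints are homogeneous. Therefore $f-\theta F(x^\circ)=\mathcal P(G)$ for some $G\succeq0$, and $x^\circ/(2W)\in\mathbb B$ is a minimizer. Finally,
$$c_1\operatorname{tr}G\le\operatorname{tr}\big(G\,D_k(g\mu)\big)=\int(f-f^\star)\,d\mu\le c_1.\qquad∎$$

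Within each family below we use common values of $W$ and $\theta$. The origin is always feasible.

We will twice use the $n-1$ constraints
$$g_i=\tfrac12(x_1^{2k}-x_i^{2k}),\qquad i=2,\dots,n.\tag{8}$$
For squarefree $x^\gamma$ of degree $2k$ in $x_2,\dots,x_n$, they give
$$x_1^{2k}-x^\gamma=\frac1{2k}\Big(\operatorname{Hur}_\gamma+2\sum_{i\in\operatorname{supp}\gamma}g_i\Big)\ge_{\rm sos}0.\tag{9}$$

### 5.2 One hidden monomial

**Proposition 1.** *The value task requires $\Omega(K)$ randomized and $\Omega(\sqrt K)$ quantum queries.*

*Proof.* We reduce from (Q2), with squarefree monomials as items. We use $F_\emptyset$ if no item is marked, and $F_\gamma$ if $x^\gamma$ is marked. Each coefficient depends on at most one item.

(a) For $|\gamma|=k$, take $F_\emptyset=1$ and $F_\gamma=(1-x^\gamma)^2$. Their minima are $1$ and $0$, and Lemma 6 applies with constant $W$ and $E$. There are $\Theta(n^k)$ items.

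(b) Let $\psi(t)=2t^{2k-2}(t-1)^2$. The polynomial $\psi(t)-t^{2k}$ has positive leading coefficient and equals $-1$ at $t=1$. So it attains a minimum $-c_\psi\le-1$ at some $t_0$. For $|\gamma|=2k$ supported in $[\nu]$, take
$$F_\emptyset=2kc_\psi+\sum_{i\le\nu}\psi(x_i),\qquad F_\gamma=F_\emptyset-2k\,x^\gamma.$$
Then $F_\emptyset\ge_{\rm sos}F_\emptyset(0)=2kc_\psi$. On the other hand,
$$F_\gamma=\operatorname{Hur}_\gamma+\sum_{i\in\operatorname{supp}\gamma}\big(\psi(x_i)-x_i^{2k}+c_\psi\big)+\sum_{i\in[\nu]\setminus\operatorname{supp}\gamma}\psi(x_i)$$
is a sum of squares. It vanishes when the variables of $x^\gamma$ equal $t_0$ and the others equal $0$.

Here $W=O(1)$ and $E=O(\nu)$. After rescaling, the two optimal values differ by $\Omega(1/\nu)$. This exceeds $2\varepsilon$ for some $\nu=\Theta(\min\{n,1/\varepsilon\})$, and there are $\Theta(\nu^{2k})$ items.

(c) With the constraints (8), take $F_\emptyset=c_\psi+\psi(x_1)$ and $F_\gamma=F_\emptyset-x^\gamma$, with $\gamma$ as in (9). Then $F_\emptyset\ge_{\rm sos}F_\emptyset(0)=c_\psi$, and $F_\gamma\ge_{\rm sos}0$ by (9). The latter vanishes at the feasible point where $x_1$ and the variables of $x^\gamma$ equal $t_0$ and the others equal $0$. Both $W$ and $E$ are constant, and there are $\Theta(n^{2k})$ items.

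Families (a) and (b) give the unconstrained bound, and (c) gives the constrained one. ∎

This completes the proof of Theorem 1 and proves the first claim of Theorem 3.

### 5.3 Many hidden monomials

**Proof of the lower bound in Theorem 2.** By monotonicity in $\varepsilon$, we may assume $\varepsilon\ge n^{-3k/2}$. We encode an unknown subset $A$ of an $M$-element set, with $|A|\le s\le M/2$, in a polynomial $F_A\ge_{\rm sos}F_A(0)=0$. Each coefficient will depend on $O(1)$ membership bits.

We apply Lemma 6 with $W=1$. Membership of an element will change a designated nonconstant coefficient of $f$ by more than $2\varepsilon$. A certificate then determines $A$, so (Q3) gives the bound $\Omega(\sqrt{Ms})$.

(a) Let $A$ consist of squarefree monomials of degree $k$ in $x_2,\dots,x_n$, and take
$$F_A=\Big(\sqrt s\,x_1^k+\sum_{\alpha\in A}x^\alpha\Big)^2.$$
Here $E=2s$, and the coefficient of $x_1^kx^\alpha$ in $f$ is $\Omega(1/\sqrt s)$ or $0$. For $\varepsilon\ge n^{-k/2}$ we can take $s=\Theta(\varepsilon^{-2})$. This gives $\Omega(n^{k/2}/\varepsilon)$.

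(b) With the constraints (8), take $F_A=s\,x_1^{2k}-\sum_{\gamma\in A}x^\gamma$, with $\gamma$ as in (9). Here $E=s$, so we can take $s=\Theta(1/\varepsilon)$. This gives $\Omega(n^k/\sqrt\varepsilon)$ in the constrained case.

In the remaining two families, the reduction first applies a uniformly random permutation to the ground set. The instance is then admissible with probability at least $0.99$, which suffices for (Q3).

(c) Let $\nu=\min\{n,s\}$, and let $A$ consist of squarefree monomials of degree $2k$ in $x_1,\dots,x_\nu$. By the Chernoff bound for sampling without replacement, with probability at least $0.99$ every variable occurs in at most $d=O((s/\nu)\log s)$ of them. In that event
$$F_A=d\sum_{i\le\nu}x_i^{2k}-2k\sum_{\gamma\in A}x^\gamma\ \ge_{\rm sos}\ \sum_{\gamma\in A}\operatorname{Hur}_\gamma\ \ge_{\rm sos}\ 0.$$
Here $E=O(s\log s)$, so we can take $s=\Theta\big(1/(\varepsilon\log(1/\varepsilon))\big)$. This gives $\widetilde\Omega(\min\{n,1/\varepsilon\}^k/\sqrt\varepsilon)$.

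(d) Suppose $\varepsilon\le n^{-k}/\log^2n$. Let $v'$ and $v''$ list the squarefree monomials of degree $k$ in two disjoint sets of $\lfloor n/2\rfloor$ variables. Their common length is $N'=\Theta(n^k)$. Let $A$ be a set of positions in an $N'\times N'$ matrix. Let $R$ have independent random signs at these positions and zeros elsewhere.

For $s\ge N'$, with high probability every row and column has $O((s/N')\log n)$ nonzero entries. A signed matrix with at most $d$ nonzero entries per row and column satisfies $\Pr(\|R\|\ge t)\le2N'e^{-t^2/(2d)}$ [25]. So, with probability at least $0.99$, we have $\|R\|\le\Lambda$ for some fixed $\Lambda=O(\sqrt{s/N'}\log n)$. In that event
$$F_A=\Lambda(\|v'\|^2+\|v''\|^2)+2v'^\top Rv''$$
is a sum of squares, with $E=2\Lambda N'$. We can take $s=\Theta\big(1/(N'\varepsilon^2\log^2n)\big)$, which lies between $N'$ and $N'^2/2$. This gives $\Omega(N'\sqrt s)=\widetilde\Omega(n^{k/2}/\varepsilon)$.

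In the range $n^{-k}/\log^2n\le\varepsilon\le n^{-k/2}$, the bound from (c) is already $\widetilde\Omega(n^{k/2}/\varepsilon)$. Thus (a), (c) and (d) give both terms in the unconstrained case, and (b) completes the constrained case. ∎

### 5.4 Encoding a Boolean formula in the optimal value

It remains to prove the last claim of Theorem 3. We need a single optimal value that depends on about $1/\varepsilon$ hidden monomials, although the minimizer is nearly sparse. We obtain it from a formula that is hard to evaluate but has small witnesses.

Fix a small $\eta>0$. Constants in this subsection may depend on $\eta$.

**Lemma 7.** *There is a function $\phi(z)=\bigvee_{C\in\mathcal C}\bigwedge_{i\in C}z_i$ on $b$ bits, whose sets $C$ are nonempty and have size at most $t$, such that*
$$2\le t\le b^\eta,\qquad 8\le b^\eta,\qquad\operatorname{Adv}(\phi)\ge b^{1-\eta}.$$

*Proof.* Fix $j>1/\eta$, and consider the $j$-sum problem for $2^l$ elements of $\mathbb Z_2^{jl}$. Encode the input by its bits and their complements, so that $b=2jl2^l$. For each choice of $j$ positions and of values for them with sum zero, include the set of $t=j^2l$ literals asserting these values.

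On valid encodings, $\phi$ is the $j$-sum function. By (Q4) and (Q5), $\operatorname{Adv}(\phi)=\Omega(2^{lj/(j+1)})$. All the inequalities hold for large $l$. ∎

Let $\Phi$ be the formula with gate $\phi$ on the complete $b$-ary tree of depth $D\ge1$. It has $s=b^D$ leaves, and
$$\operatorname{Adv}(\Phi)\ge s^{1-\eta},\qquad t^D\le s^\eta,\qquad8^D\le s^\eta.\tag{10}$$

We will hide each input bit among many monomials. The hiding places must use disjoint variables, so they are not independent and the usual composition theorem does not apply. The following lemma replaces it.

**Lemma 8.** *Let $\Gamma_1,\dots,\Gamma_s$ be disjoint finite sets, and let $\pi$ be a random element of $\Gamma_1\times\dots\times\Gamma_s$. Suppose that, given the other coordinates, each $\pi_\ell$ takes any particular value with probability at most $1/M$.*

*For $z\in\{0,1\}^s$ and $\pi$ in the support, let $y(z,\pi)$ be the indicator string of $\{\pi_\ell:z_\ell=1\}$. Then the partial function $\Psi:y(z,\pi)\mapsto\Phi(z)$ satisfies $\operatorname{Adv}(\Psi)\ge\sqrt M\operatorname{Adv}(\Phi)$.*

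*Proof.* Take optimal vectors $v_{y,\gamma}$ for $\Psi$ in (Q4), and define
$$v'_{z,\ell}=M^{1/4-z_\ell/2}\bigoplus_\pi\sqrt{\Pr(\pi)}\;v_{y(z,\pi),\pi_\ell}.$$
The strings $y(z,\pi)$ and $y(z',\pi)$ differ exactly at the positions $\pi_\ell$ with $z_\ell\ne z'_\ell$. At these positions the powers of $M$ cancel in the inner product. Hence the vectors $v'$ are feasible for $\Phi$.

If $z_\ell=1$, then $\|v'_{z,\ell}\|^2=M^{-1/2}\,\mathbb E\|v_{y,\pi_\ell}\|^2$, where $y=y(z,\pi)$. If $z_\ell=0$, then $y$ does not depend on $\pi_\ell$, so
$$\|v'_{z,\ell}\|^2\le M^{1/2}\cdot M^{-1}\,\mathbb E\sum_{\gamma\in\Gamma_\ell}\|v_{y,\gamma}\|^2.$$
In both cases $\|v'_{z,\ell}\|^2\le M^{-1/2}\,\mathbb E\sum_{\gamma\in\Gamma_\ell}\|v_{y,\gamma}\|^2$. Sum over $\ell$. ∎

**The leaves.** Introduce a variable $u_v$ for each vertex $v$ of the tree. Given integers $e$ and $w$, take pairwise disjoint sets of variables: $s$ *blocks* $I_\ell$ of size $w$, and $e-1$ *pools* of size $2sw$. These are new variables, except in case (B) below.

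Let $\Gamma_\ell$ index the products of one variable from $I_\ell$ and one from each pool. Choose $\pi$ uniformly among the tuples for which $x^{\pi_1},\dots,x^{\pi_s}$ have no variable in common pairwise. Lemma 8 applies with $M=w(sw)^{e-1}$. By (10), computing $\Phi(z)$ requires
$$\Omega\big((sw)^{e/2}s^{1/2-\eta}\big)\tag{11}$$
quantum queries to $y(z,\pi)$.

Put $\chi(u)=(u^2-u)^2+u^{2k}$ and $c_0=4^{1-k}$. Considering $|u|\ge1/2$ and $|u|<1/2$ separately shows that $\chi(u)\ge c_0u^2$. Hence $\chi(u)\ge_{\rm sos}c_0u^2$. We use three leaf polynomials.

- **(A)** Take $e=k$, no constraints, and
$$F_{\rm leaf}=\sum_\ell(u_\ell-z_\ell x^{\pi_\ell})^2.$$
- **(B)** Take $e=2k$, $w=1$, $I_\ell=\{u_\ell\}$, no constraints, and
$$F_{\rm leaf}=\sum_{x_i\text{ in a block or pool}}\chi(x_i)-2k\sum_\ell z_\ell x^{\pi_\ell}.$$
- **(C)** Take $e=2k$, the constraints $\frac12(u_\ell^{2k}-x^\gamma)\ge0$ for all $\ell$ and all $\gamma\in\Gamma_\ell$, and
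$$F_{\rm leaf}=\sum_\ell\big(\chi(u_\ell)-z_\ell x^{\pi_\ell}\big).$$

In each case $\|F_{\rm leaf}\|_1=O(s)$, and every coefficient depends on at most one bit of $y(z,\pi)$. Moreover,
$$F_{\rm leaf}\ge_{\rm sos}c_0\sum_{\ell:z_\ell=0}u_\ell^2.\tag{12}$$
This is immediate in (A). In (B), the monomials $x^{\pi_\ell}$ have disjoint variables. For each true leaf, its monomial and the terms $\chi(x_i)$ of its variables combine into $\operatorname{Hur}_{\pi_\ell}+\sum_i(x_i^2-x_i)^2$. The remaining terms include $\chi(u_\ell)$ for every false leaf. In (C), a true leaf contributes $(u_\ell^2-u_\ell)^2$ plus twice a constraint.

We also need the following property, which is checked by substitution in each case.

**(Z)** Choose any set of true leaves. For each of them, set $u_\ell$ and the variables of $x^{\pi_\ell}$ to $1$. Set all other leaf, block and pool variables to $0$. Then the constraints hold and $F_{\rm leaf}=0$.

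**The gates.** For an internal vertex $v$ with children $v1,\dots,vb$, introduce variables $a_{v,C}$ for $C\in\mathcal C$. Put
$$\Sigma_v=\sum_Ca_{v,C}^2,\qquad\Sigma_{v,i}=\sum_{C\ni i}a_{v,C}^2,$$
$$P_v=(u_v-\Sigma_v)^2+(u_v^2-u_v)^2+\sum_C(a_{v,C}^2-a_{v,C})^2+\sum_{i=1}^b(u_{vi}-\Sigma_{v,i})^2.$$
With $o$ denoting the root, define
$$F=\frac{2\cdot8^D}{c_0}\Big(F_{\rm leaf}+\sum_vP_v\Big)+(1-u_o^2)^2.$$
This polynomial has degree at most $2k$, since $k\ge2$.

The next lemma shows that the relaxation is exact on every input. The essential point is that its proof loses a factor $8$ per level, regardless of the fan-in $b$.

**Lemma 9.** *There is a feasible point $x^\circ$ with $\|x^\circ\|_1\le(4k+2)t^D$ such that*
$$F\ge_{\rm sos}F(x^\circ)=1-\Phi(z).$$

*Proof.* *Suppose $\Phi(z)=1$.* Clearly $F\ge_{\rm sos}0$. Mark the root. At each marked internal vertex $v$, choose a set $C\in\mathcal C$ all of whose children are true, set $a_{v,C}=1$, and mark these children. Set $u_v=1$ at marked vertices, use (Z) for the marked leaves, and set all remaining variables to $0$.

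Then $F_{\rm leaf}$, every $P_v$, and $1-u_o^2$ vanish. At most $2t^D$ vertices are marked, and each accounts for at most $2k+1$ ones.

*Suppose $\Phi(z)=0$.* Let $v$ be a false internal vertex, and write $u,\Sigma,a_C$ for $u_v,\Sigma_v,a_{v,C}$. The identity
$$(u-\Sigma)^2+(u^2-u)^2+2\Sigma-u^2=(u^2-u-\Sigma)^2+2(1-u)^2\Sigma$$
has a sum of squares of degree four on its right side. So
$$u^2\le_{\rm sos}(u-\Sigma)^2+(u^2-u)^2+2\Sigma.$$
The inequality $(p+p')^2\le_{\rm sos}2p^2+2p'^2$ gives
$$\Sigma\le_{\rm sos}2\sum_C(a_C^2-a_C)^2+2\sum_Ca_C^4.$$
Since $v$ is false, every $C$ contains a false child. Therefore
$$\sum_Ca_C^4\le_{\rm sos}\sum_{i:\,vi\text{ false}}\Sigma_{v,i}^2\le_{\rm sos}2\sum_{i:\,vi\text{ false}}\big((u_{vi}-\Sigma_{v,i})^2+u_{vi}^2\big).$$
Combining these three bounds yields
$$u_v^2\le_{\rm sos}8\Big(P_v+\sum_{i:\,vi\text{ false}}u_{vi}^2\Big).$$

Apply this from the root downwards and use (12). We obtain
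$$u_o^2\le_{\rm sos}8^D\Big(\sum_vP_v+\sum_{\ell:z_\ell=0}u_\ell^2\Big)\le_{\rm sos}\frac{8^D}{c_0}\Big(F_{\rm leaf}+\sum_vP_v\Big).$$
Hence $F\ge_{\rm sos}2u_o^2+(1-u_o^2)^2=1+u_o^4$. Since $F(0)=1$, we may take $x^\circ=0$. ∎

**Proof of the last claim of Theorem 3.** The gate is fixed, so the tree uses $O(s)$ variables and $\|F\|_1=O(8^Ds)$. Apply Lemma 6 with $W=(4k+2)t^D$. By (10), we obtain admissible instances satisfying (2), with
$$f^\star=\theta\,(1-\Phi(z)),\qquad\theta=\Theta\big(s^{-1-(2k+1)\eta}\big).$$

Choose the largest $D$ for which $\theta>2\varepsilon$ and $s\le c'/\varepsilon$, where $c'$ is a small constant. If there is no such $D\ge1$, then $\varepsilon=\Omega(1)$ and Proposition 1 suffices. Otherwise
$$s=\Omega\big(\varepsilon^{-1+(2k+1)\eta}\big).$$

Since $\varepsilon\ge1/n$, we have $s\le c'n$, so the tree uses at most $n/2$ variables. The blocks and pools use at most $4ksw$ variables. In (A) and (C), take $w=\lfloor n/(8ks)\rfloor\ge1$, so that $sw=\Theta(n)$. The number of constraints in (C) is at most $n^{2k}$.

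An $\varepsilon$-approximation of $f^\star$ determines $\Phi(z)$. By (11), the three constructions therefore give the lower bounds
$$\text{(A)}\quad n^{k/2}\varepsilon^{-1/2+O(k\eta)},\qquad\text{(B)}\quad\varepsilon^{-k-1/2+O(k^2\eta)},\qquad\text{(C)}\quad n^k\varepsilon^{-1/2+O(k\eta)},$$
where the constants in the exponents are absolute. Constructions (A) and (B) give the unconstrained bound, and (C) gives the constrained one. Since $\eta$ was arbitrary, the theorem follows. ∎

## 6 Conclusion

For exact, trace-bounded relaxations of fixed order $k\ge2$ with a minimizer in the $\ell_1$-ball of radius $1/2$, we have determined the classical query complexity up to constants. We have also determined the quantum query complexity of certificates up to logarithms. Both results hold at every sufficiently small precision. The quantum advantage for certificates disappears, up to logarithms, at $\varepsilon=n^{-3k/2}$.

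For optimal values and $\varepsilon\ge1/n$, the best quantum algorithm misses a quadratic speed-up by the factor $\varepsilon^{-1/2+o(1)}$, up to logarithms. At $\varepsilon=1/n$, for example, it needs $n^{k+1/2+o(1)}$ queries, against $\Theta(n^{2k})$ classically.

Three questions remain open. First, our bounds for the value task do not match when $\varepsilon$ is much smaller than $1/n$, because the formula of Section 5.4 uses a variable for each gate. Second, we do not know whether the factor $\varepsilon^{-1/2}$ for constrained values is needed at large $n$ with only $O(n)$ constraints. Third, our algorithms use unrestricted computation between queries, and we do not know whether the same bounds can be attained in gate complexity.
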